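\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\def\R{\mathbb{R}} \def\E{\mathbb{E}}
\def\G{\mathsf{G}} \def\D{\mathsf{D}} \def\Hs{\mathsf{H}}
\def\zer{\mathsf{zer}} \def\tr{\operatorname{tr}} \def\diag{\operatorname{diag}}
\def\T{\mathsf{T}} \def\Lmax{L_{\max}} \def\Lc{\mathcal{L}} \def\Bc{\mathcal{B}}

\begin{document}
\title{Block Coordinate Regularization by Denoising\\ with Unequal Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study block coordinate regularization by denoising (BC-RED) when some blocks are updated more often than others. The classical step-size conditions for randomized coordinate descent and for randomized fixed-point iterations do not involve the sampling probabilities. We show that a sharp condition for BC-RED, which combines the two, must involve them. The step-size $1/(\Lmax+2\tau)$ proposed for the algorithm converges for all smooth convex data terms and all nonexpansive denoisers if and only if the ratio of the largest to the smallest probability is at most $3+2\sqrt2$. Beyond this ratio, there is a least-squares problem with a unique solution on which the iterates diverge exponentially with probability one. More generally, we determine the largest safe step-size within a factor of three for all parameter values, and exactly in the limit of small block Lipschitz constants. The effect is nonlinear: for least squares with an affine nonexpansive denoiser and a unique solution, every step-size below $2/(\Lmax+2\tau)$ converges under every sampling distribution.
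\end{abstract}

\section{Introduction}

Many methods for recovering an image $x\in\R^n$ from noisy measurements take their prior from a denoiser $\D:\R^n\to\R^n$. Plug-and-play priors (PnP)~\cite{pnp} and regularization by denoising (RED)~\cite{red} are the best-known examples. Given a data-fidelity term $g$ and a parameter $\tau>0$, RED looks for a zero of
\begin{equation}\label{eq:G}
\G(x)=\nabla g(x)+\Hs(x),\qquad \Hs(x)=\tau(x-\D(x)).
\end{equation}
Common denoisers have nonsymmetric Jacobians~\cite{reehorst}, so $\G$ is generally not a gradient.

Sun, Liu, and Kamilov~\cite{bcred} introduced block coordinate RED (BC-RED), which updates one random block of $x$ at a time. Two of its attractions concern us here. The first is the step-size $1/(\Lmax+2\tau)$, where the largest block Lipschitz constant $\Lmax$ of $\nabla g$ replaces the global constant $L$. The second is the freedom to spend updates where the image has content: the galaxy experiment in~\cite{bcred} visits only the blocks that contain sources. When the sources are not known in advance, one would instead visit the promising blocks often and the others rarely. This suggests a question that, to our knowledge, has not been asked. \emph{Can BC-RED keep its large step-size when the blocks are sampled with unequal probabilities?}

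In this work, we show that it can, but only up to the probability ratio $3+2\sqrt2\approx5.83$. We present three results. The first is a convergence theorem whose step-size moves from the block value to the global value as the ratio grows. The second, and main, result is a matching construction on which BC-RED diverges almost surely. It implies that no analysis valid for all sampling distributions can improve on the global bound $2/(L+2\tau)$, however small $\Lmax$ is. The third result shows that linear problems are immune, even when the denoiser is not symmetric.

\section{Background}

Two theories cover parts of our setting, and both allow arbitrary positive probabilities. If a nonexpansive $\D$ is a gradient, then BC-RED is coordinate descent on a convex function and converges for step-sizes $\gamma<2/(\Lmax+2\tau)$~\cite{nesterov,salzo}. If $\D$ is only nonexpansive, then $\G$ is $1/(L+2\tau)$-cocoercive, and the theory of randomized fixed-point iterations gives convergence for $\gamma<2/(L+2\tau)$~\cite{iutzeler,cp}. The literature on denoisers follows this division. The block methods in~\cite{gan,porta} are analyzed through an objective function. Asynchronous RED~\cite{async} uses the global constant $L$, as does the recent PnP method~\cite{magic}, which activates blocks with unequal probabilities.

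The closest work concerns primal-dual coordinate methods. Fercoq and Bianchi~\cite{fb} observed that, with block step-sizes, the expected squared distance to a solution can increase. They restored monotonicity by adding a Bregman divergence. Alacaoglu, Fercoq, and Cevher~\cite{purecd} used such a function under arbitrary sampling and obtained a sufficient step-size condition that involves the smallest probability. Our Theorem~\ref{thm:conv} borrows this type of Lyapunov function. These works do not treat a general nonexpansive denoiser, and we know of no earlier proof that a dependence on the probabilities is necessary.

For linear systems, BC-RED is a randomized relaxation method. Convergence is known for symmetric positive definite matrices~\cite{ll} and for generalized diagonally dominant ones~\cite{fs}. The matrices in our Theorem~\ref{thm:lin} need not belong to either class.

\section{BC-RED with Unequal Sampling}

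Partition the coordinates of $\R^n$ into $b$ blocks. Let $x_i$ and $\G_i$ denote the $i$th blocks of $x$ and $\G$, and let $E_i$ be the orthogonal projector onto block $i$. Given probabilities $p_i>0$, the algorithm draws i.i.d.\ indices with $\Pr(i_k=i)=p_i$ and sets
\begin{equation}\label{eq:alg}
x^k=x^{k-1}-\gamma E_{i_k}\G(x^{k-1}),\qquad k\ge1.
\end{equation}
We measure the imbalance of the sampling by
\[
\rho=\frac{p_{\max}}{p_{\min}}\qquad\text{and}\qquad\kappa=\frac{\rho-1}{\rho+1}.
\]
Our results are expressed through the \emph{critical step-size}
\begin{equation}\label{eq:crit}
\gamma_\rho=(1-\kappa^2)\,\frac1\tau+\kappa^2\,\frac{2}{L+2\tau}
=\frac{1-\theta\kappa^2}{\tau},\qquad\text{where}\quad\theta=\frac{L}{L+2\tau}.
\end{equation}
This is a convex combination of the block bound $2/(\Lmax+2\tau)$, evaluated at $\Lmax=0$, and the global bound. The weight $1-\kappa^2=4\rho/(1+\rho)^2$ is the reciprocal of the Kantorovich constant.

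\section{Convergence Analysis and Sharpness of the Step-Size}

We first give a sufficient condition for convergence, then show that it is sharp, and finally turn to linear problems.

\subsection{Convergence for Nonexpansive Denoisers}

We work under three assumptions.

\begin{assumption}\label{as:zero}
The set $\zer(\G)=\{x:\G(x)=0\}$ is nonempty.
\end{assumption}

\begin{assumption}\label{as:g}
The function $g$ is convex and differentiable, and there are constants $0<\Lmax\le L$ such that $\nabla g$ is $L$-Lipschitz and $\|E_i(\nabla g(x+E_ih)-\nabla g(x))\|\le\Lmax\|E_ih\|$ for all $x$, $h$, and $i$.
\end{assumption}

\begin{assumption}\label{as:D}
The denoiser satisfies $\|\D(x)-\D(y)\|\le\|x-y\|$ for all $x,y$.
\end{assumption}

The last assumption is the one used in~\cite{async}. Theorem~1 of~\cite{bcred} is stated for denoisers whose $i$th block is nonexpansive in $x_i$ alone, but this is not enough, even for uniform sampling. Take $b=n=2$, $g=0$, $\D(x)=(2x_2,2x_1)$, and $x^0=(1,1)$. Then $\E[x^k]=(1+\gamma\tau/2)^kx^0$ for every $\gamma>0$. The gap is in step (d) of that proof, where a one-block inequality is applied to points that may differ in every block. We do not use that theorem.

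\begin{theorem}\label{thm:conv}
Let Assumptions~\ref{as:zero}--\ref{as:D} hold, and let $\gamma>0$ satisfy
\begin{equation}\label{eq:cond}
\sqrt{\gamma/\gamma_\rho}+\gamma\Lmax/2<1 .
\end{equation}
Then the iterates~\eqref{eq:alg} converge almost surely to a point of $\zer(\G)$. Moreover, for all $x^\ast\in\zer(\G)$ and $t\ge1$,
\begin{equation}\label{eq:rate}
\E\Big[\frac1t\sum_{k=1}^t\|\G(x^{k-1})\|^2\Big]\le
\frac{\|x^0-x^\ast\|^2+(2/\tau)\Bc(x^0)}{p_{\min}\,\gamma\,\varepsilon\,t},
\end{equation}
where $\varepsilon=\gamma_\rho(1-\gamma\Lmax/2)^2-\gamma>0$ and $\Bc(x)=g(x)-g(x^\ast)-\langle\nabla g(x^\ast),x-x^\ast\rangle$.
\end{theorem}

The proof is in Appendix~\ref{app:conv}. Since $1-\gamma\Lmax<(1-\gamma\Lmax/2)^2$, condition~\eqref{eq:cond} holds whenever
\begin{equation}\label{eq:simple}
\gamma\le\frac{1}{\Lmax+1/\gamma_\rho}.
\end{equation}

\subsection{Divergence Beyond the Critical Step-Size}

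The dependence on $\rho$ in~\eqref{eq:cond} could be an artifact of the Lyapunov function. The next result shows that it is not, and that even the constants in~\eqref{eq:crit} are exact.

\begin{theorem}\label{thm:div}
Let $\tau,L,\ell>0$, $\rho\ge1$, and $\gamma>\gamma_\rho$. There exist a block partition of some $\R^n$, probabilities with ratio $\rho$, a function $g(x)=\frac12\|Ax\|^2$ with global Lipschitz constant $L$ and block Lipschitz constants at most $\ell$, and a nonexpansive denoiser, such that $\zer(\G)=\{0\}$ and, for every $x^0\ne0$,
\[
\liminf_{k\to\infty}\frac1k\log\|x^k\|=\liminf_{k\to\infty}\frac1k\log\|\G(x^k)\|>0\qquad\text{almost surely}.
\]
\end{theorem}

The proof is in Appendices~\ref{app:cell} and~\ref{app:div}. Its idea is as follows. When a residual is spread over many blocks, updating one block leaves behind a localized error. We build a linear \emph{cell} that turns a localized error into a slowly oscillating residual, which is again spread over many blocks. Sampling this residual creates new errors, whose energy is almost $\gamma/\gamma_\rho$ times that of the old one. Each new error feeds its own cell, so the energy grows along a tree. At the leaves it is scattered over many directions, and one Euclidean norm collects it and returns it to the root. This norm is the only nonlinearity in the denoiser.

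The two theorems answer our question.

\begin{corollary}\label{cor:ratio}
BC-RED with $\gamma=1/(\Lmax+2\tau)$ converges almost surely for all problems satisfying Assumptions~\ref{as:zero}--\ref{as:D} and all probabilities with ratio $\rho$ if and only if $\rho\le3+2\sqrt2$.
\end{corollary}

\begin{proof}
The condition on $\rho$ means $\kappa^2\le1/2$. If it holds, then $\gamma_\rho>1/(2\tau)$ and~\eqref{eq:simple} applies. If it fails, choose $L/\tau$ so large that $\gamma_\rho<1/(2\tau)$, then $\ell\le L$ so small that $1/(\ell+2\tau)>\gamma_\rho$, and apply Theorem~\ref{thm:div} with $\Lmax=\ell$. To make $\ell$ the smallest valid block constant, append to one block a decoupled coordinate $s$ with data term $\ell s^2/2$ and the identity denoiser.
\end{proof}

More generally, fix $\tau$, $\Lmax$, $L$, and $\rho$. Let $\gamma^\ast$ be the largest number such that every $\gamma\in(0,\gamma^\ast)$ gives almost sure convergence on all problems with these parameters.

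\begin{corollary}\label{cor:general}
The largest safe step-size satisfies
\[
\frac{1}{\Lmax+1/\gamma_\rho}\le\gamma^\ast\le\min\Big\{\gamma_\rho,\ \frac{2}{\Lmax+2\tau}\Big\}.
\]
\end{corollary}

\begin{proof}
Use~\eqref{eq:simple}, Theorem~\ref{thm:div}, and the example $g(x)=\Lmax\|x\|^2/2$, $\D(x)=-x$, for which $\G(x)=(\Lmax+2\tau)x$.
\end{proof}

The two bounds differ by a factor of at most $\min\{3,1+\Lmax\gamma_\rho\}$. Hence $\gamma^\ast\to\gamma_\rho$ as $\Lmax\to0$, and, up to absolute constants,
\[
1/\gamma^\ast\asymp\Lmax+\min\{\rho\tau,\ L+\tau\}.
\]
Also, $\gamma_\rho\to2/(L+2\tau)$ as $\rho\to\infty$. The bound obtained from~\cite{cp} is therefore the best one that ignores the probabilities, whatever the value of $\Lmax$.

\subsection{Convergence for Affine Denoisers}

One might expect a simpler, linear counterexample with a nonsymmetric denoiser. There is none.

\begin{theorem}\label{thm:lin}
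Let Assumptions~\ref{as:g} and~\ref{as:D} hold with $g$ quadratic and $\D$ affine, and let $\zer(\G)=\{x^\ast\}$. For all positive probabilities and all $0<\gamma<2/(\Lmax+2\tau)$, the error $\E\|x^k-x^\ast\|^2$ tends to zero geometrically, and $x^k\to x^\ast$ almost surely.
\end{theorem}

The proof is in Appendix~\ref{app:lin}. The range of step-sizes is optimal by the example in the proof of Corollary~\ref{cor:general}. Thus, for least squares, a gradient denoiser costs nothing in step-size, and neither does an affine one. Theorem~\ref{thm:div} shows that a denoiser that is neither can cost an unbounded factor.

\section{Numerical Illustration}

Table~\ref{tab} evaluates~\eqref{eq:crit}; no simulations are involved. An entry below $1/2$ means that the step-size of~\cite{bcred} diverges on some problem with small $\Lmax$. The last column is the global bound, which is the previous guarantee for general nonexpansive denoisers. For example, let $L=198\tau$, $\Lmax=\tau$, and $\rho=2$. Then~\eqref{eq:simple} allows $\gamma=0.47/\tau$, while the global bound requires $\gamma<0.01/\tau$.

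\begin{table}[h]
\centering
\caption{The normalized critical step-size $\tau\gamma_\rho$.}\label{tab}
\begin{tabular}{lcccccc}
\toprule
&$\rho=1$&$\rho=2$&$\rho=6$&$\rho=20$&$\rho=100$&$\rho\to\infty$\\
\midrule
$L=2\tau$&1&0.944&0.745&0.591&0.520&0.500\\
$L=18\tau$&1&0.900&0.541&0.263&0.135&0.100\\
$L=198\tau$&1&0.890&0.495&0.190&0.049&0.010\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and Future Work}

In BC-RED, large steps and unequal sampling limit each other, and $\gamma_\rho$ quantifies the tradeoff. Our lower bound is a worst-case statement. Its denoiser is engineered and very high-dimensional, and we make no claim about trained networks. We also leave open the exact value of $\gamma^\ast$ for a fixed $\Lmax>0$, and the corresponding question for block-dependent step-sizes.

\appendices

\medskip
Appendix~\ref{app:conv} proves Theorem~\ref{thm:conv}. Appendix~\ref{app:cell} constructs the cell, and Appendix~\ref{app:div} assembles cells into a proof of Theorem~\ref{thm:div}. Appendix~\ref{app:lin} proves Theorem~\ref{thm:lin}. The standard facts that we use are stated in Appendix~\ref{app:back}. Auxiliary symbols are local to each proof.

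\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

Let $\bar p=(p_{\max}+p_{\min})/2$ and $\pi_i=p_i/\bar p$, so that $|\pi_i-1|\le\kappa$. Put $\beta=\gamma\Lmax/2<1$ and $\vartheta=\max\{0,1-\beta/\theta\}$. For $x^\ast\in\zer(\G)$, define
\[
V_{x^\ast}(x)=\sum_i\frac{\|x_i-x_i^\ast\|^2}{\pi_i}+\frac{2\vartheta}{\tau}\Bc(x).
\]

\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Write $\G=\G(x)$ and $u=\nabla g(x)-\nabla g(x^\ast)$, so that $\G-u=\Hs(x)-\Hs(x^\ast)$. Proposition~\ref{prop:coco} gives
\[
2\tau\langle\G,x-x^\ast\rangle\ge\frac{2\tau}{L}\|u\|^2+\|\G-u\|^2,\qquad
\Bc(x-\gamma E_i\G)\le\Bc(x)-\gamma\langle u_i,\G_i\rangle+\gamma\beta\|\G_i\|^2.
\]
Let $x^+$ be the result of one step from $x$. Since $1+2\tau/L=1/\theta$,
\begin{align*}
\frac{\tau}{\bar p\gamma}\big(V_{x^\ast}(x)-\E V_{x^\ast}(x^+)\big)
&\ge\sum_i\Big[\frac{\|u_i\|^2}{\theta}-2(1-\vartheta\pi_i)\langle u_i,\G_i\rangle
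+(1-2\beta\vartheta\pi_i-\gamma\tau)\|\G_i\|^2\Big]\\
&\ge\sum_i(m_i-\gamma\tau)\|\G_i\|^2,
\end{align*}
where we minimized over $u_i$ and set $m_i=1-\theta(1-\vartheta\pi_i)^2-2\beta\vartheta\pi_i$.

\item From $\pi_i^2\le2\pi_i-(1-\kappa^2)$ and $\vartheta(\theta-\theta\vartheta-\beta)=0$, we get
\[
m_i\ge1-\theta+\theta\vartheta^2(1-\kappa^2)=\kappa^2(1-\theta)+(1-\kappa^2)(1-\theta+\theta\vartheta^2).
\]
Jensen's inequality gives $1-\theta+\theta\vartheta^2\ge(1-\theta+\theta\vartheta)^2\ge(1-\beta)^2$. Hence $m_i\ge(1-\beta)^2\tau\gamma_\rho$, and
\[
\E V_{x^\ast}(x^+)\le V_{x^\ast}(x)-\bar p\gamma\varepsilon\|\G(x)\|^2 .
\]
Summing over the iterations proves~\eqref{eq:rate}.

\item By (b) and Proposition~\ref{prop:mart}, almost surely $\G(x^k)\to0$ and $V_z(x^k)$ converges for all $z$ in a countable dense subset of $\zer(\G)$. On this event the iterates are bounded. The map $z\mapsto V_z(x)$ is continuous, uniformly for $x$ in a bounded set, so $V_z(x^k)$ converges for all $z\in\zer(\G)$. Take for $z$ a cluster point of the iterates. The limit of $V_z(x^k)$ is then zero, which gives $x^k\to z$.\hfill$\square$
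\end{enumerate}

\section{An Amplifying Cell}\label{app:cell}

Fix $\gamma>\gamma_\rho$ and a number $\Gamma>1$ with $\Gamma^3<\gamma/\gamma_\rho$. Put $\pi_\pm=1\pm\kappa$ and $P=\diag(\pi_+,\pi_-)$. The state of a cell is a vector $z=(z_0,z_1,\dots,z_J)\in\R\times(\R^2)^J$. We call $z_0$ its \emph{input} and write $e=(1,0,\dots,0)$. For a sign $\sigma\in\{+,-\}$, let $\Pi_\sigma=\diag(\pi_\sigma,P,\dots,P)$.

\begin{lemma}\label{lem:cell}
There is a constant $C_0$, depending only on $\tau,L,\kappa$, with the following property. For all $M\ge1$ and $\delta>0$, there are an integer $J$ and matrices $Q$, $H_\pm$, $W_\pm$ such that, with $K_\sigma=Q+H_\sigma$,
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $Q/L$ is a nonzero orthogonal projector, $Qe=0$, $\|H_\sigma\|\le\delta$, $\langle H_\sigma z,z\rangle=\|H_\sigma z\|^2/(2\tau)$ for all $z$, and $K_\sigma$ is invertible;
\item $W_\sigma$ is symmetric, $C_0^{-1}I\preceq W_\sigma\preceq C_0I$, and $e^\T W_\sigma e\ge\Gamma^3/(\gamma\pi_\sigma)$;
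\item $2\langle W_\sigma z,\Pi_\sigma K_\sigma z\rangle=\sum_{j\ge1}\|(K_\sigma z)_j\|^2-M(K_\sigma z)_0^2$ for all $z$.
\end{enumerate}
\end{lemma}

The construction uses two classical devices. The vectors in step (a) are the extremal pair in Wielandt's inequality~\cite{hj}. Step (b) couples one variable to many oscillators in order to drain its energy, as in mechanical models of a heat bath~\cite{fkm}.

\begin{proof}
Fix $\sigma$ and drop it from $H$, $K$, and $W$. We will take an odd $J$ large and then $\eta\in(0,1]$ small, with the same values for both signs. Positive constants $c,C$ depend only on $\tau,L,\kappa$. Constants in $O(\cdot)$ may also depend on $J$.

\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \emph{Two directions.} The unit vectors $\alpha=(\sqrt{\pi_-/2},\sqrt{\pi_+/2})$ and $\nu=(-\sqrt{\pi_-/2},\sqrt{\pi_+/2})$ satisfy
\[
\alpha^\T\nu=\kappa,\qquad\alpha^\T P\nu=0,\qquad\alpha^\T P\alpha=\nu^\T P\nu=1-\kappa^2 .
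\]
Write $\nu-\theta\kappa\alpha=\beta w$ with $\|w\|=1$ and $\beta>0$. The vectors $\alpha$ and $w$ are linearly independent. Since $\beta^2=1-2\theta\kappa^2+\theta^2\kappa^2$,
\begin{equation}\label{eq:split}
\frac{(\theta\kappa)^2}{L}+\frac{\beta^2}{2\tau}=\frac{\gamma_\rho}{2}.
\end{equation}

\item \emph{Oscillators.} Identify $\R^{J+1}$ isometrically with $\mathbb{C}^{(J+1)/2}$ so that its first basis vector $e_0$ has all entries equal to $\sqrt{2/(J+1)}$. Let $\Omega_0$ multiply the $k$th complex entry by $\mathrm{i}k$, for $k=1,\dots,(J+1)/2$. As a real matrix, $\Omega_0$ is skew-symmetric and invertible. The symmetric matrix
\[
Y(t)=\exp(-t\Omega_0)\,e_0e_0^\T\exp(t\Omega_0)-I/(J+1)
\]
is $2\pi$-periodic, has mean zero by Parseval's identity, and satisfies $Y'=Y\Omega_0-\Omega_0Y$. Integrating by parts, we find that $X=\frac1{2\pi}\int_0^{2\pi}tY(t)\,dt$ satisfies
\begin{equation}\label{eq:comm}
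X\Omega_0-\Omega_0X=e_0e_0^\T-I/(J+1).
\end{equation}

\item \emph{The operator.} Let $m=(1-\kappa^2)/\beta^2$, $\Lambda=\diag(\pi_\sigma,m,\dots,m)$, and $\Omega=\Lambda^{-1/2}\Omega_0\Lambda^{-1/2}$. Define
\[
Fz=(\alpha^\T z_1,\dots,\alpha^\T z_J),\qquad Bz=(z_0,w^\T z_1,\dots,w^\T z_J),\qquad
T=\Big(\frac{I}{2\tau}+\frac{\Omega^{-1}}{\eta}\Big)^{-1}=\eta\Omega+O(\eta^2),
\]
and set $Q=LF^\T F$ and $H=B^\T TB$. Both $F$ and $B$ have orthonormal rows. Put $a=LFz$ and $h=TBz=(h_0,\dots,h_J)$. Since $\Omega^{-1}$ is skew-symmetric, $\langle Hz,z\rangle=\|h\|^2/(2\tau)=\|Hz\|^2/(2\tau)$. Moreover, $(Kz)_0=h_0$ and $(Kz)_j=a_j\alpha+h_jw$ for $j\ge1$, so
\begin{equation}\label{eq:diss}
c\|Kz\|^2\le\langle Kz,z\rangle=\frac{\|a\|^2}{L}+\frac{\|h\|^2}{2\tau}\le C\|Kz\|^2 .
\end{equation}
This quantity vanishes only if $Fz=0$ and $Bz=0$, that is, only at $z=0$. This proves (i) for small $\eta$.

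\item \emph{The flow.} Consider $\dot z=-\Pi_\sigma Kz$ with $\|z(0)\|=1$. The derivative of $\frac12z^\T\Pi_\sigma^{-1}z$ is $-\langle Kz,z\rangle$. Hence $z(t)\to0$ exponentially, $\sup_t\|z(t)\|\le C$, and, with all integrals taken over $[0,\infty)$,
\begin{equation}\label{eq:energy}
\int\langle Kz,z\rangle=\tfrac12z(0)^\T\Pi_\sigma^{-1}z(0),\qquad
c\le\int\|Kz\|^2\le C,\qquad\sup_t\|h(t)\|=O(\eta).
\end{equation}
For $j\ge1$ put $\zeta_j=a_j-\theta\kappa h_j/\beta$, so that $(Kz)_j=\zeta_j\alpha+(h_j/\beta)\nu$. By (a), $\dot a=-L(1-\kappa^2)\zeta$ and $B\dot z=-\Lambda h+O(\|\zeta\|)$. Therefore
\begin{equation}\label{eq:slow}
\dot h=-\eta\Omega\Lambda h+O(\eta\|\zeta\|+\eta^2\|h\|),\qquad
\dot\zeta=-L(1-\kappa^2)\zeta+O(\eta\|Kz\|).
\end{equation}
Variation of constants and Young's convolution inequality give
\begin{equation}\label{eq:zeta}
\zeta(t)=\exp(-L(1-\kappa^2)t)\,\zeta(0)+\tilde\zeta(t),\qquad\|\tilde\zeta\|_{L^2}=O(\eta).
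\end{equation}
It follows that $\int\|h\|\|\zeta\|=O(\eta)$. Here we use $\sup_t\|h\|=O(\eta)$ for the first term of~\eqref{eq:zeta} and $\|h\|_{L^2}\le C$ for the second.

\item \emph{The input carries little residual.} Let $f=\Lambda^{1/2}h$. By~\eqref{eq:comm} and~\eqref{eq:slow},
\[
\frac{d}{dt}f^\T Xf=-\eta\Big(f_0^2-\frac{\|f\|^2}{J+1}\Big)+O(\eta\|h\|\|\zeta\|+\eta^2\|h\|^2).
\]
Integrate, use $f(0)=O(\eta)$, and divide by $\eta$. Uniformly over unit initial vectors, we obtain
\begin{equation}\label{eq:input}
\int h_0^2\le C/J+O(\eta).
\end{equation}

\item \emph{The quadratic form.} Define the symmetric matrix $W$ by
\[
z(0)^\T Wz(0)=\int\big(\|Kz\|^2-(M+1)h_0^2\big).
\]
Differentiating along the flow gives (iii). For $J$ large and $\eta$ small, \eqref{eq:energy} and~\eqref{eq:input} give $(c/2)I\preceq W\preceq CI$.

Now take $z(0)=e$. Then $a(0)=0$, so $\zeta(0)=O(\eta)$ and $\|\zeta\|_{L^2}=O(\eta)$ by~\eqref{eq:zeta}. Substituting $a_j=\theta\kappa h_j/\beta+\zeta_j$ in~\eqref{eq:diss} and using~\eqref{eq:split}, we get
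\[
\langle Kz,z\rangle=\frac{h_0^2}{2\tau}+\frac{\gamma_\rho}{2}\sum_{j\ge1}\|(Kz)_j\|^2+O(\|\zeta\|\|Kz\|).
\]
The left side has integral $1/(2\pi_\sigma)$. With~\eqref{eq:input}, this yields
\[
e^\T We\ge\frac{1}{\gamma_\rho\pi_\sigma}-\frac{CM}{J}-O(M\eta).
\]
Since $1/\gamma_\rho>\Gamma^3/\gamma$, this proves (ii) for $J$ large and $\eta$ small.\qedhere
\end{enumerate}
\end{proof}

\section{Proof of Theorem~\ref{thm:div}}\label{app:div}

Keep $\Gamma$ and $\pi_\pm$ from Appendix~\ref{app:cell}. The remaining parameters are chosen in the following order:
\begin{itemize}
\item $M$ large and $\delta\le1$ small, which fixes the cell of Lemma~\ref{lem:cell};
\item a small $\mu\le\min\{1,1/\gamma,\tau/10\}$;
\item a large depth $d$;
\item a large integer $N$.
\end{itemize}
In this appendix, positive constants $c,C,c_1,C_1,C_2$ depend only on $\tau,L,\kappa,\gamma,\Gamma$. In particular, they do not depend on $M,\delta,J,\mu,d,N$.

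\subsection{The Problem}

There are $b=2N+1$ blocks: $N$ of type $+$, $N$ of type $-$, and one block labeled $0$. Set $\pi_i=\pi_\sigma$ if block $i$ has type $\sigma$, and $\pi_0=1$. The probabilities $p_i=\pi_i/b$ have ratio $\rho$. Put $\Pi=\sum_i\pi_iE_i$.

A \emph{bundle} of type $\sigma$ is a copy of $\R^N$ with one entry in each block of type $\sigma$. In every bundle we choose an orthonormal basis containing $N^{-1/2}(1,\dots,1)$. The coordinate along this vector is called \emph{spread}, and the other $N-1$ coordinates are called \emph{local}. The space $\R^n$ is built in generations.
\begin{itemize}
\item Generation $0$ is one bundle of type $+$. Its spread coordinate is denoted by $v$.
\item Let $1\le l\le d$. For each local coordinate of generation $l-1$, we add $J$ bundles of each type to generation $l$. That local coordinate and the $2J$ new spread coordinates form a \emph{cell of level $l$}. The local coordinate is the input $z_0$, and its type is the sign $\sigma$ of the cell. Each $z_j$ with $j\ge1$ consists of one spread coordinate of type $+$ and one of type $-$.
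\item Let $s$ be the vector of local coordinates of the bundles in generation $d$. For each entry $s_j$, we add a partner $s_j'$ to block $0$. The partners also count as local coordinates of generation $d$.
\end{itemize}
Thus $\R^n$ is the orthogonal sum of the cells and the space of triples $(v,s,s')$. The matrix $\Pi$ is a scalar on each bundle, so it acts as $\Pi_\sigma$ on a cell of sign $\sigma$.

Let $g(x)=\frac12\sum_{\rm cells}z^\T Qz$. Its Hessian is $L$ times a nonzero orthogonal projector whose range is contained in the span of the spread directions. Hence $g$ is a least-squares term with global constant $L$ and block constants at most $L/N$. We require $N\ge L/\ell$.

Let $\Hs$ act as $H_\sigma$ on each cell of sign $\sigma$, and on the remaining coordinates as
\begin{equation}\label{eq:feedback}
(v,s,s')\mapsto\mu\,(\phi,\ s-s',\ s+s'),\qquad\text{where}\quad r=\|s+s'\|,\quad\phi=v-r .
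\end{equation}
Consider two arguments whose $v$-parts are at distance $t_1$ and whose $(s,s')$-parts are at distance $t_2$. Their values of $r$ differ by at most $\sqrt2\,t_2$. Since
\[
t_1^2-\sqrt2\,t_1t_2+t_2^2\ge\tfrac14(t_1^2+t_2^2)\qquad\text{and}\qquad(t_1+\sqrt2\,t_2)^2+2t_2^2\le5(t_1^2+t_2^2),
\]
the map~\eqref{eq:feedback} is $(\mu/4)$-strongly monotone and $\sqrt5\mu$-Lipschitz. It is therefore $1/(20\mu)$-cocoercive. Together with $\mu\le\tau/10$ and Lemma~\ref{lem:cell}(i), this shows that $\Hs$ is $1/(2\tau)$-cocoercive. By Proposition~\ref{prop:coco}, the denoiser $\D=I-\Hs/\tau$ is nonexpansive.

The operator $\G$ acts as $K_\sigma$ on the cells and as~\eqref{eq:feedback} elsewhere. It is continuous and positively homogeneous, satisfies $\|\G(x)\|\le C\|x\|$, and vanishes only at $0$. In particular, the ratio $\|\G(x)\|/\|x\|$ is bounded away from $0$ and $\infty$.

\subsection{Growth of the Iterates}

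We construct a function whose logarithm has uniformly positive drift at every $x\ne0$. For a function $f$, write $\G=\G(x)$ and
\[
\Delta_if=f(x-\gamma E_i\G)-f(x),\qquad\Lc f=\frac1\gamma\sum_i\pi_i\Delta_if .
\]
The expected change of $f$ in one step is $(\gamma/b)\Lc f$.

\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \emph{A quadratic form.} Consider the stable planar flow $\dot y_1=-\pi_\sigma(y_1-y_2)$, $\dot y_2=-(y_1+y_2)$, and let
\[
Z_\sigma(y(0))=C_1\int_0^\infty\exp(-t)\,(y_1(t)+y_2(t))^2\,dt .
\]
If $y_1+y_2\equiv0$, differentiation gives $y_1-y_2\equiv0$. So $Z_\sigma$ is positive definite, and we can fix $C_1$ with $Z_\sigma(1,0)\ge\Gamma^3/(\gamma\pi_\sigma)$ for both signs. The derivative of $Z_\sigma$ along the flow is $Z_\sigma-C_1(y_1+y_2)^2$. Let $Z$ be the sum of $Z_\sigma(s_j,s_j')$ over all $j$, where $\sigma$ is the type of $s_j$.

With $\omega_l=\Gamma^{d+1-l}$, define
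\[
V(x)=v^2+\sum_{l=1}^d\omega_l\sum_{\text{cells of level }l}z^\T W_\sigma z+Z,\qquad
\|x\|_\omega^2=\sum_{l=0}^d\omega_l\|x^{(l)}\|^2,
\]
where $x^{(l)}$ is the part of $x$ in generation $l$. Then $c\|x\|^2\le V(x)\le C\|x\|_\omega^2$. The $E_i$ remain orthogonal projectors for $\|\cdot\|_\omega$. We abbreviate $V(x)$ to $V$.

Split $\G=\G^{\rm sp}+\G^{\rm loc}$ into its spread and local parts, and put
\[
S=\|\G^{\rm sp}\|_\omega^2=\omega_0\mu^2\phi^2+S',\qquad R=\|\G^{\rm loc}\|_\omega^2=R'+R'' .
\]
Here $S'$ and $R'$ are the contributions of the cells, and $R''$ is that of $(s,s')$. Since $(K_\sigma z)_0=(H_\sigma z)_0$,
\begin{equation}\label{eq:SR}
S\le C\omega_0V,\qquad R'\le C\delta^2V,\qquad R''\le C\mu^2Z .
\end{equation}
As $V$ is quadratic,
\begin{equation}\label{eq:LV}
\Lc V=-\langle\nabla V(x),\Pi\G\rangle+\gamma\sum_i\pi_iV(E_i\G).
\end{equation}

\item \emph{The first term of~\eqref{eq:LV}.} Apply Lemma~\ref{lem:cell}(iii) to each cell, noting that the input of a cell of level $l$ has weight $\omega_{l-1}=\Gamma\omega_l$ in $R'$. On each pair $(s_j,s_j')$, the vector $-\Pi\G$ is $\mu$ times the planar vector field. Hence
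\begin{align}
-\langle\nabla V(x),\Pi\G\rangle&=-S'+\frac M\Gamma R'+\mu(Z-C_1r^2)-2\pi_+\mu v\phi\nonumber\\
&\ge-S+\frac M\Gamma R'+\mu Z-C\mu(r^2+\phi^2).\label{eq:first}
\end{align}

\item \emph{The second term of~\eqref{eq:LV}.} Let $y_i$ be the local part of $E_i\G^{\rm sp}$. Consider a bundle that meets block $i$ and in which $\G$ has spread coordinate $h$. In this bundle, $E_i\G^{\rm sp}$ has squared norm $h^2/N$, and its spread part has squared norm $h^2/N^2$. Therefore
\begin{equation}\label{eq:kick}
\|E_i\G^{\rm sp}\|_\omega^2\le\frac SN,\qquad\sum_i\|y_i\|_\omega^2=\Big(1-\frac1N\Big)S,\qquad
\sum_i\|E_i\G-y_i\|_\omega^2\le\frac{2S}N+2R .
\end{equation}
Each nonzero coordinate of $y_i$ has the type of block $i$. It is either the input of its own cell or the first entry of its own pair, and the other coordinates of that cell or pair vanish in $y_i$. If it lies in generation $l$, its square has coefficient at least $\omega_{l+1}\Gamma^3/(\gamma\pi_i)$ in $V$, by Lemma~\ref{lem:cell}(ii) or by the choice of $C_1$. Thus $\gamma\pi_iV(y_i)\ge\Gamma^2\|y_i\|_\omega^2$. The inequality $V(y+y')\ge V(y)/\Gamma-V(y')/(\Gamma-1)$ and~\eqref{eq:kick} now give
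\begin{equation}\label{eq:second}
\gamma\sum_i\pi_iV(E_i\G)\ge\Gamma S-C(S/N+R).
\end{equation}

\item \emph{Fluctuations.} Let $\tilde x$ be the gradient of $V$ at $x$ for the inner product of $\|\cdot\|_\omega$. From $0\le V(\cdot)\le C\|\cdot\|_\omega^2$ we get $\sum_i\|E_i\tilde x\|_\omega^2=\|\tilde x\|_\omega^2\le CV$. Put $R_i=\|E_i\G^{\rm loc}\|_\omega^2$, so that $\sum_iR_i=R$ and $\|E_i\G\|_\omega^2\le2S/N+2R_i$. Then
\[
|\Delta_iV|\le C\|E_i\tilde x\|_\omega\,(S/N+R_i)^{1/2}+C(S/N+R_i).
\]
By~\eqref{eq:SR} and $b\le3N$,
\begin{equation}\label{eq:var}
\sum_i(\Delta_iV)^2\le CV(S/N+R)+C(S^2/N+R^2)\le CV(\omega_0S/N+R).
\end{equation}
Moreover, $|\Delta_iV|\le V/8$ for all $i$, once $\delta$, $\mu$, and $\omega_0/N$ are small enough.

\item \emph{Corrected drift.} Let $\Phi=\Lc V-\frac{4}{\gamma V}\sum_i\pi_i(\Delta_iV)^2$. Combining~\eqref{eq:SR}--\eqref{eq:var},
\[
\Phi\ge\Big(\Gamma-1-\frac{C\omega_0}{N}\Big)S+\Big(\frac M\Gamma-C\Big)R'+(\mu-C\mu^2)Z-C\mu(r^2+\phi^2).
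\]
Fix $M$ so that the coefficient of $R'$ is at least $1$, and fix $\delta$ as in (d). The cell is now fixed. Since $K_\pm$ are invertible, for small $\mu$ we have $\|K_\sigma z\|^2\ge\mu\,z^\T W_\sigma z$ for all $z$. This gives $S'+R'\ge\mu(V-v^2-Z)$. Also $v^2\le2r^2+2\phi^2$. For $\mu$ and $\omega_0/N$ small, we conclude that
\begin{equation}\label{eq:Phi}
\Phi\ge c_1\mu V+c_1\omega_0\mu^2\phi^2-C_2\mu(r^2+\phi^2),\qquad c_1=\tfrac12\min\{\Gamma-1,1\}.
\end{equation}

\item \emph{The feedback.} It remains to compensate the term $-C_2\mu r^2$. Consider the quadratic form $q=r^2-v^2=-\phi(r+v)$, whose matrix has norm at most $2$. If $N\ge\mu^{-2}$, then
\begin{equation}\label{eq:q}
|q|\le C|\phi|\sqrt V,\qquad\sum_i|\Delta_iq|\le CV,\qquad\max_i|\Delta_iq|\le C\mu V,\qquad|\Delta_0q|\ge\gamma\mu r^2 .
\end{equation}
The first bound follows from the factorization. For the second, Cauchy--Schwarz over the blocks bounds the sum by $C\|x\|\|\G\|+C\|\G\|^2$. For the third, an update changes $v$ by at most $\gamma N^{-1/2}\|\G\|$, and it changes $(s,s')$ by at most
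\[
\gamma\|E_i\G^{(d)}\|\le\gamma\big(N^{-1/2}\|\G\|+\sqrt2\,\mu\|x\|\big).
\]
For the fourth, an update of block $0$ leaves $v$ unchanged and multiplies $s+s'$ by $1-\gamma\mu$.

\item \emph{Logarithmic drift.} Let $\lambda=4C_2^2/(c_1\gamma\mu)$ and $\Psi=V^2+\lambda q^2$. Put
\[
\vartheta=\frac{V^2}{\Psi},\qquad\xi_i=\frac{\Delta_iV}{V},\qquad a=q\sqrt{\lambda/\Psi},\qquad t_i=\Delta_iq\sqrt{\lambda/\Psi}.
\]
Then $\vartheta\le1$, $|a|\le1$, and $|\xi_i|\le1/8$. By~\eqref{eq:q}, $|t_i|\le C\sqrt\mu$, which is at most $1/16$ for small $\mu$. An update of block $i$ multiplies $\Psi$ by
\begin{equation}\label{eq:factor}
1+\vartheta(2\xi_i+\xi_i^2)+2at_i+t_i^2\in[1/2,2].
\end{equation}
Drop the term $\vartheta\xi_i^2$ and use $\log(1+t)\ge t-t^2$, valid for $t\ge-1/2$. Since
\[
(2\vartheta\xi_i+2at_i+t_i^2)^2\le8\vartheta\xi_i^2+16a^2t_i^2+4t_i^4\le8\vartheta\xi_i^2+|at_i|+\tfrac12t_i^2,
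\]
we obtain $\Delta_i\log\Psi\ge2\vartheta(\xi_i-4\xi_i^2)+\frac12t_i^2-3|at_i|$. Sum over $i$ with weights $\Psi\pi_i/\gamma$ and use~\eqref{eq:q}:
\[
\Psi\,\Lc\log\Psi\ge2V\Phi+\frac{2C_2^2}{c_1}\mu r^4-\frac C\mu|\phi|V^{3/2}.
\]
Now insert~\eqref{eq:Phi} and the two elementary bounds
\[
2C_2r^2V\le\frac{c_1}2V^2+\frac{2C_2^2}{c_1}r^4,\qquad
\frac C\mu|\phi|V^{3/2}\le\frac{c_1\mu}2V^2+\frac{C^2}{2c_1\mu^3}\phi^2V .
\]
After renaming $C$, the result is
\[
\Psi\,\Lc\log\Psi\ge c_1\mu V^2+\big(2c_1\omega_0\mu^2-C\mu^{-3}\big)\phi^2V .
\]
Choose $d$ so large that $\omega_0=\Gamma^{d+1}$ makes the bracket nonnegative. Then choose $N$ to meet all the requirements above. Since $\Psi\le(C/\mu)V^2$, we arrive at
\begin{equation}\label{eq:drift}
\Lc\log\Psi\ge c\mu^2\qquad\text{for all }x\ne0 .
\end{equation}

\item \emph{Conclusion.} Let $x^0\ne0$. By~\eqref{eq:factor}, the iterates never vanish and $\log\Psi(x^k)$ has bounded increments. By~\eqref{eq:drift} and Proposition~\ref{prop:mart}, almost surely
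\[
\liminf_{k\to\infty}\frac1k\log\Psi(x^k)\ge\frac{c\gamma\mu^2}{b}>0 .
\]
For the fixed problem, $\Psi(x)$, $\|x\|^4$, and $\|\G(x)\|^4$ agree up to constant factors. The theorem follows.\hfill$\square$
\end{enumerate}

\section{Proof of Theorem~\ref{thm:lin}}\label{app:lin}

Translate so that $x^\ast=0$. Then $\G(x)=Kx$ with $K=Q+H$ invertible, where $Q$ is the Hessian of $g$ and $H$ is the linear part of $\Hs$. Put $\bar L=\Lmax+2\tau$.

\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For any $x$ and any $h$ supported in block $i$,
\[
2\langle Kx,h\rangle\le\langle Qx,x\rangle+\langle Qh,h\rangle+\frac{\|Hx\|^2}{2\tau}+2\tau\|h\|^2\le\langle Kx,x\rangle+\bar L\|h\|^2 .
\]
Taking $h=E_iKx/\bar L$ gives $\langle Kx,x\rangle\ge\|E_iKx\|^2/\bar L$. Equivalently,
\begin{equation}\label{eq:inv}
K^{-1}+K^{-\T}\succeq(2/\bar L)E_i\qquad\text{for every }i.
\end{equation}

\item The second moment $\E[x^k(x^k)^\T]$ evolves by the linear map
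\[
\mathcal{T}(\Sigma)=\sum_ip_i(I-\gamma E_iK)\Sigma(I-\gamma E_iK)^\T .
\]
By Proposition~\ref{prop:pf}, its spectral radius $\varrho$ has an eigenvector $\Sigma\succeq0$, $\Sigma\ne0$. Put $Y=K\Sigma K^\T$, which is also nonzero and positive semidefinite. The eigenvalue equation reads
\[
(1-\varrho)\Sigma=\gamma\sum_ip_i\big(E_iYK^{-\T}+K^{-1}YE_i-\gamma E_iYE_i\big).
\]

\item Multiply this equation by $Y$ and take the trace. Since $YE_iY\succeq0$, inequality~\eqref{eq:inv} gives
\begin{align*}
(1-\varrho)\tr(\Sigma Y)&=\gamma\sum_ip_i\Big(\tr\big[YE_iY(K^{-1}+K^{-\T})\big]-\gamma\|E_iYE_i\|_F^2\Big)\\
&\ge\gamma\Big(\frac2{\bar L}-\gamma\Big)\sum_ip_i\|E_iYE_i\|_F^2 .
\end{align*}
The right side is positive, because a nonzero positive semidefinite matrix has a nonzero diagonal block. As $\tr(\Sigma Y)\ge0$, we conclude that $\varrho<1$. Hence $\E\|x^k\|^2$ decays geometrically, and $\sum_k\|x^k\|^2$ is finite almost surely.\hfill$\square$
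\end{enumerate}

\section{Background Material}\label{app:back}

An operator $F$ is \emph{$\beta$-cocoercive} if $\langle F(x)-F(y),x-y\rangle\ge\beta\|F(x)-F(y)\|^2$ for all $x,y$.

\begin{proposition}[\cite{bc,nesterov}]\label{prop:coco}
A map $\D$ is nonexpansive if and only if $\tau(I-\D)$ is $1/(2\tau)$-cocoercive. Under Assumption~\ref{as:g}, $\nabla g$ is $(1/L)$-cocoercive, and $g(x+h)\le g(x)+\langle\nabla g(x),h\rangle+\frac{\Lmax}{2}\|h\|^2$ whenever $h$ is supported in one block.
\end{proposition}

\begin{proposition}[\cite{williams}]\label{prop:mart}
A nonnegative supermartingale converges almost surely to a finite limit. A martingale $(X_k)$ with uniformly bounded increments satisfies $X_k/k\to0$ almost surely.
\end{proposition}

\begin{proposition}[{\cite[Ch.~1]{bp}}]\label{prop:pf}
If a linear map on the real symmetric $n\times n$ matrices preserves the positive semidefinite cone, then its spectral radius is an eigenvalue with a nonzero positive semidefinite eigenvector.
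\end{proposition}

\end{document}
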